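# Expected Logarithm of a Central Quadratic Form: A Parity Criterion for Closed Forms and the Transcendence of Some KL-Divergences

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine when the expected logarithm of a central Gaussian quadratic form is an elementary function of its distinct positive weights. This happens exactly when the number $r$ of weights of odd multiplicity is at most two. For $r\ge3$, its dependence on one such weight can be expressed through algebraic operations, quadratures and linear differential equations of order $2\lfloor (r-1)/2\rfloor$, and no lower order suffices. We then study individual values. For every form with at least three weights, all algebraic and distinct, the expected logarithm plus Euler's constant is not an algebraic linear combination of $1$ and logarithms of algebraic numbers. For arbitrary multiplicities with $r\ge3$, the same holds at all algebraic weights outside a closed null set, and we exhibit an exception in dimension five. Consequently, the *Kullback–Leibler* (KL) divergence between angular central Gaussian distributions in dimension at least three is transcendental whenever their scatter matrices are algebraic and have distinct relative eigenvalues.

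**Keywords:** expected logarithm; central quadratic form; Kullback–Leibler divergence; angular central Gaussian; differential Galois theory; transcendence

## 1. Introduction

A central quadratic form (CQF) is a weighted sum of squares of independent standard normal variables. Habib Zadeh and Hosseini [1] reduced the KL-divergences of *angular central Gaussian* (ACG) and *zero-mean elliptical gamma* (ZEG) distributions to the expected logarithm of a CQF. They noted that they knew of no elementary expression for this expectation, and they developed three numerical methods in its place. The same quantity is a Dirichlet average of the logarithm, up to a constant [2]. It also determines the largest Lyapunov exponent of a product of correlated Gaussian matrices [3].

Closed forms have been found in special cases, including two-dimensional forms [4] and the divergence between univariate Cauchy distributions [5]. For multivariate Cauchy distributions, Bouhlel and Rousseau [6] obtained a Lauricella series and simplified it for some special spectra. These results leave open whether a short formula exists in general, perhaps using familiar special functions, and whether particular matrices have simple exact values.

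We treat the first question with differential Galois theory. The method of excluding equations of lower order is due to Singer [7], and the large monodromy of hyperelliptic families that we use is classical [8]. We show that the expected logarithm carries this monodromy for every pattern of multiplicities with $r\ge 3$.

The second question is arithmetic, and a generic argument cannot answer it. Wüstholz's analytic subgroup theorem [9] governs linear relations among integrals on algebraic curves. Huber and Wüstholz [10] developed the general theory, and Masser [11] gave explicit transcendence criteria in genus one. These results allow exceptional values when a divisor is torsion or a Jacobian splits, and both occur for CQFs. We handle all such coincidences at once: each one that produces a closed form forces a single continuous function of the weights to vanish. A count of real zeros shows that this function never vanishes when the weights are distinct. The function is built from differentials with imaginary periods, which are standard in potential theory [12] and whose arithmetic was studied by Scholl [13].

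### 1.1. Contributions

The main results are the following:

- A necessary and sufficient condition on the multiplicities for an elementary formula, and the exact order of the differential equations needed when it fails (Proposition 1 and Theorem 1).
- A proof that no CQF with at least three weights, all algebraic and distinct, has a value linear in logarithms of algebraic numbers, apart from Euler's constant. For any multiplicities with $r\ge3$, the algebraic exceptions lie in a closed null set (Theorem 2).
- The corresponding statements for KL-divergences, and an explicit exception in the smallest possible dimension.

### 1.2. Outline

Section 2 proves the two main theorems. Section 3 applies them to ACG, ZEG, Cauchy and Student distributions. Section 4 discusses exceptional weights, and Section 5 concludes. Three lemmas are proved in the appendices.

## 2. Closed Forms for the Expected Logarithm of a Central Quadratic Form

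Let $N_1,\dots,N_d$ be independent standard normal variables, and let

$$U=\sum_{i=1}^d\lambda_iN_i^2,\qquad \lambda_i>0 .$$

Denote the distinct weights by $\mu_1,\dots,\mu_n$ and their multiplicities by $m_1,\dots,m_n$. Let $r$ be the number of odd $m_j$, and put

$$R(t)=\prod_{m_j\text{ odd}}(1+\mu_jt),\qquad S(t)=\prod_{j=1}^n(1+\mu_jt)^{\lfloor m_j/2\rfloor}.$$

Equation (13) of [1], with shape $1$ and scale $2$, gives

$$\mathbb E[\log U]=\log2-\gamma+J,\qquad J=\int_0^\infty\left(\frac1{1+t}-\frac1{S(t)\sqrt{R(t)}}\right)\frac{dt}t, \tag{1}$$

where $\gamma$ is Euler's constant. The case $r\le2$ is classical integration.

**Proposition 1.** *If $r\le2$, then $J$ is an elementary function of $\mu_1,\dots,\mu_n$. If the weights are also algebraic, then*

$$J=\beta_0+\sum_{k=1}^{\ell}\beta_k\log\alpha_k\quad\text{for some algebraic numbers }\alpha_k\ne0,\ \beta_k. \tag{2}$$

**Proof.** List the weights of odd multiplicity first. The integrand is rational if $r=0$. It is rationalized by $w^2=1+\mu_1t$ if $r=1$, and by $w^2=(1+\mu_1t)/(1+\mu_2t)$ if $r=2$. Its poles, partial fraction coefficients and endpoints are then algebraic functions of the weights. □

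Complex numbers are allowed in (2), so this form includes $\pi$ and arctangents of algebraic numbers. In the rest of this section we assume $r\ge3$. Then $J$ is an integral on the smooth projective curve

$$C:\ y^2=R(t),\qquad\text{of genus } g=\left\lfloor\frac{r-1}2\right\rfloor\ge1 .$$

### 2.1. Formulas in the Weights

Let $k\ge1$. We say that a function of $s$ has *order at most $k$* if, on some disc, it belongs to the last member of a chain

$$\mathbb C(s)=K_0\subset K_1\subset\dots\subset K_N \tag{3}$$

of differential fields of meromorphic functions. Each step of the chain must adjoin one of the following:

1. all roots of a polynomial over $K_i$;
2. a primitive of an element of $K_i$;
3. the entries of a fundamental matrix of a linear system $Y'=MY$ over $K_i$ of size at most $k$.

The *order* is the least such $k$. Elementary functions, error functions, polylogarithms and their compositions have order one. A function satisfying a linear differential equation of order $k$ with rational coefficients can be evaluated at a previously constructed argument by a step of the third type. Thus Bessel and Gauss hypergeometric functions with fixed parameters require order at most two. So do complete and incomplete elliptic integrals, by their standard differentiation formulas.

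Suppose that $m_1$ is odd, and fix distinct positive values of $\mu_2,\dots,\mu_n$. Set

$$b=-\frac1{\mu_1},\qquad \alpha=-\frac{m_1}2-1,\qquad \varphi(t)=\prod_{j\ge2}(1+\mu_jt)^{-m_j/2}.$$

Differentiating (1) gives

$$\frac{\partial J}{\partial\mu_1}=\frac{m_1}2\,\mu_1^{\alpha}F(b),\qquad F(b)=\int_0^\infty(t-b)^{\alpha}\varphi(t)\,dt. \tag{4}$$

Hence $J$, $\partial J/\partial\mu_1$ and $F$ have the same order.

**Lemma 1.** *The function $F$ has order at most $2g$, and it satisfies a homogeneous linear differential equation over $\mathbb C(b)$.*

This lemma is proved in Appendix A.

**Lemma 2.** *The monodromy representation on the span of the analytic continuations of $F$ has a subquotient of dimension $2g$ whose image is Zariski dense in $\mathrm{Sp}_{2g}(\mathbb C)$.*

This lemma is proved in Appendix B.

**Theorem 1.** *Let $r\ge3$. Let one weight of odd multiplicity vary, and fix the others at arbitrary distinct positive values. Then $\mathbb E[\log U]$ and its derivative have order exactly $2\lfloor(r-1)/2\rfloor$. In particular, they are not elementary.*

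**Proof.** By Lemma 1, only the lower bound for $F$ remains. We use the Galois correspondence for Picard–Vessiot extensions [14, Chapter 1].

Let $E$ be the Picard–Vessiot field of the minimal linear equation of $F$ over $\mathbb C(b)$, and let $G$ be its Galois group. This group acts faithfully on the solution space, which by minimality is spanned by the orbit $GF$. It contains the Zariski closure of the monodromy group. By Lemma 2 and Levi's theorem, $\operatorname{Lie}G$ therefore has a subalgebra isomorphic to $\mathfrak{sp}_{2g}$.

Suppose that $F$ lies in a chain (3) with $k<2g$. After shrinking the disc, we may regard $E$ and all the $K_i$ as fields of meromorphic functions on it. Put $G_i=\operatorname{Gal}(EK_i/K_i)\subset G$. Both $EK_i$ and $K_{i+1}$ are Picard–Vessiot extensions of $K_i$, so they correspond to normal subgroups of $\operatorname{Gal}(EK_{i+1}/K_i)$. It follows that $G_{i+1}$ is normal in $G_i$, and that $G_i/G_{i+1}$ is a quotient of $\operatorname{Gal}(K_{i+1}/K_i)$.

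The last group is finite, abelian, or contained in $\mathrm{GL}_k$. Its Lie algebra contains no copy of $\mathfrak{sp}_{2g}$, because that algebra has no faithful representation of dimension below $2g$. By Levi's theorem, the same is true of $\operatorname{Lie}(G_i/G_{i+1})$. Since $\mathfrak{sp}_{2g}$ is simple, every copy of it in $\operatorname{Lie}G_i$ lies in $\operatorname{Lie}G_{i+1}$.

Thus every copy $\mathfrak s$ of $\mathfrak{sp}_{2g}$ in $\operatorname{Lie}G$ lies in $\operatorname{Lie}G_N$, and so annihilates $F$. Applying this to the conjugates of $\mathfrak s$ shows that $\mathfrak s$ annihilates $GF$. This contradicts faithfulness. □

For distinct weights, the order is two in dimensions three and four. From dimension five on, elliptic integrals, Bessel functions and Gauss hypergeometric functions do not suffice. No finite list of univariate functions satisfying linear differential equations with rational coefficients suffices in all dimensions.

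**Remark 1.** The approximations in [1] use the digamma function, which satisfies no such equation. A theorem of Khovanskii [15, Chapter 5] covers this case. Consider a function built from single-valued analytic functions with at most countably many singularities by arithmetic operations, composition, differentiation, integration and solving algebraic equations. If some finite set of its branches has trivial pointwise stabilizer in its monodromy group, then that group has a finite subnormal series with finite or abelian factors. For $F$, a basis of branches is such a set, and Lemma 2 excludes such a series. Hence adding the gamma and digamma functions to the elementary functions does not produce a formula when $r\ge3$.

### 2.2. Values at Algebraic Weights

Consider integrals $\int_{\sigma'}\xi'$ in which $\xi'$ is a rational differential on a smooth projective curve, both defined over $\overline{\mathbb Q}$, and $\sigma'$ is a path with algebraic endpoints that avoids the poles. Let $\mathcal P_k$ be the $\overline{\mathbb Q}$-vector space of finite sums of such integrals on curves of genus at most $k$. Then $\mathcal P_0$ consists of the numbers of the form (2), and $\mathcal P_1$ adds elliptic integrals of all three kinds.

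Let $\sigma$ be the path $0\le t\le\infty$, $y>0$, on $C$. We have

$$J=\int_\sigma\xi,\qquad \xi=\frac{dt}{t(1+t)}-\omega,\qquad\omega=\frac{dt}{tS(t)y}. \tag{5}$$

The differential $\xi$ has no pole on $\sigma$, endpoints included. Thus $J\in\mathcal P_g$ for algebraic weights.

Call a meromorphic differential *normalized* if its integral over every closed path avoiding its poles is purely imaginary. Its residues are then real. Every meromorphic differential $\zeta$ on $C$ has a unique decomposition

$$\zeta=\zeta_1+i\zeta_2+\operatorname{hol}(\zeta), \tag{6}$$

where $\zeta_1$ and $\zeta_2$ are normalized, $\zeta_2$ has only simple poles, and $\operatorname{hol}(\zeta)$ is holomorphic.

To see this, recall that a holomorphic differential is determined by the real parts of its periods, and that these can be prescribed freely. Hence there is a unique normalized $\zeta_2$ with simple poles and residues $\operatorname{Im}\operatorname{res}\zeta$. The differential $\zeta-i\zeta_2$ has real residues, and it becomes normalized after subtraction of a unique holomorphic differential.

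The map $\operatorname{hol}$ is $\mathbb R$-linear and vanishes on $df/f$ for every nonzero rational function $f$. For arbitrary positive weights, define

$$\Delta=\int_\sigma\operatorname{hol}(\omega)=-\int_\sigma\operatorname{hol}(\xi). \tag{7}$$

We will show that $\Delta$ is an obstruction to a closed form. Two published results are needed.

*Generalized Jacobians* [16, Chapter V]. Let $\mathfrak m$ be an effective divisor on a smooth projective curve over $\overline{\mathbb Q}$. Its generalized Jacobian $\mathcal G$ is a connected commutative algebraic group over $\overline{\mathbb Q}$. It is an extension of the ordinary Jacobian by the product of a torus and a vector group. The linear forms on $\operatorname{Lie}\mathcal G$ are the differentials with polar divisor at most $\mathfrak m$. Those with simple poles vanish on the vector part, and the holomorphic ones vanish on the torus as well. Integration along a path avoiding $\mathfrak m$ defines a vector in $\operatorname{Lie}\mathcal G(\mathbb C)$, whose exponential is the class of the boundary of the path. The kernel of the exponential, whose elements we call periods, is given by closed cycles.

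*Analytic subgroup theorem* [9], [10, Chapter 6]. Let $\mathcal G$ be a connected commutative algebraic group over $\overline{\mathbb Q}$, and suppose that $\exp(u)\in\mathcal G(\overline{\mathbb Q})$. If a linear form defined over $\overline{\mathbb Q}$ vanishes at $u$, then it vanishes on $\operatorname{Lie}H$ for some connected algebraic subgroup $H$ over $\overline{\mathbb Q}$ with $u\in\operatorname{Lie}H(\mathbb C)$.

**Lemma 3.** *Let the weights be algebraic, and let $A$ be the Jacobian of $C$. Suppose that $J\in\mathcal P_0$, or that $A$ is simple and $J\in\mathcal P_{g-1}$. Then $\Delta=0$.*

**Proof.** All Lie algebras below are taken over $\mathbb C$.

*Step 1.* Let $\mathcal G$ be the generalized Jacobian for the polar divisor of $\xi$. Let $u$ be the vector defined by $\sigma$, and let $\bar u$ be its image in $\operatorname{Lie}A$. The assumed expression for $J$ gives an equality

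$$\xi(u)=\xi'(u').$$

Here $\xi'$ is a linear form over $\overline{\mathbb Q}$ on the Lie algebra of a product $\mathcal G'$ of generalized Jacobians, and $\exp(u')$ is algebraic. Under either hypothesis, the abelian quotient $A'$ of $\mathcal G'$ has no isogeny factor in common with $A$.

The analytic subgroup theorem gives a connected subgroup $H\subset\mathcal G\times\mathcal G'$ such that $(u,u')\in\operatorname{Lie}H$ and $\xi=\xi'$ on $\operatorname{Lie}H$. Let $B$ be the image of $H$ in $A$, so that $\bar u\in\operatorname{Lie}B$. Let $N$ be the identity component of $H\cap(\mathcal G\times\{0\})$, and let $B_1\subset B$ be its image.

The abelian variety $B/B_1$ is a quotient of $H/N$, which maps to $\mathcal G'$ with finite kernel. It is therefore isogenous to a subquotient of $A'$. It is also a subquotient of $A$, so it is zero. We have shown that

$$\xi|_{\operatorname{Lie}N}=0,\qquad N\text{ maps onto }B,\qquad\bar u\in\operatorname{Lie}B. \tag{8}$$

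*Step 2.* The kernel of $N\to B$ has finitely many components, so the periods of $N$ project to a lattice of full real rank in $\operatorname{Lie}B$. A complex linear form on $\operatorname{Lie}B$ that is purely imaginary on this lattice has zero real part, and hence is zero. We use this observation twice.

Write $\xi=\xi_1+i\xi_2+\eta$ as in (6). All three terms are linear forms on $\operatorname{Lie}\mathcal G$. The identity component of the kernel of $N\to B$ is the product of a vector group and a torus. The form $\xi_2$ vanishes on the vector part. For a period $c$ of the torus, (8) gives

$$\xi_1(c)+i\xi_2(c)=0.$$

The first term is imaginary and the second is real, so $\xi_2(c)=0$. These periods span the Lie algebra of the torus over $\mathbb C$. Hence $\xi_2|_{\operatorname{Lie}N}$ descends to $\operatorname{Lie}B$. It is imaginary on the periods of $N$, so it vanishes.

Now (8) gives $\eta=-\xi_1$ on $\operatorname{Lie}N$. Thus $\eta$ is also imaginary on the periods of $N$. Being holomorphic, it is a linear form on $\operatorname{Lie}A$, and so it vanishes on $\operatorname{Lie}B$. Therefore $\Delta=-\eta(\bar u)=0$. □

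It remains to study $\Delta$, which is a problem of real analysis. Let $0>t_1>\dots>t_r$ be the roots of $R$. This polynomial is positive on the intervals

$$I_j=(t_{2j+1},t_{2j}),\qquad j=1,\dots,g.$$

A nonzero real polynomial of degree below $g$ cannot have a zero in every $I_j$. Consequently there are unique real polynomials $q_1,\dots,q_g$ of degree below $g$ such that

$$\int_{I_k}\frac{q_j(t)}{\sqrt{R(t)}}\,dt=\begin{cases}1,&j=k,\\0,&j\ne k.\end{cases} \tag{9}$$

**Lemma 4.** *Let $f$ be a real rational function that vanishes at infinity and has all its poles in $[t_1,\infty)$. Then*

$$\operatorname{hol}\left(\frac{f\,dt}y\right)=\frac{q\,dt}y,\qquad q=\sum_{j=1}^g\left(\int_{I_j}\frac{f\,dt}{\sqrt R}\right)q_j .$$

**Proof.** We check that $(f-q)\,dt/y$ is normalized. Its residues are real at points over $(t_1,\infty)$ and zero at the branch point $t_1$. Its period around each $\overline{I_j}$ is zero by (9).

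Around $[t_{2j},t_{2j-1}]$, choose a small loop symmetric about the real axis. On this loop $y(\bar t)=\overline{y(t)}$, and conjugation reverses the orientation. The period is therefore imaginary. The lifts of these $2g$ loops form a homology basis of $C$, which proves the claim. □

**Lemma 5.** *If no repeated weight is smaller than a weight of odd multiplicity, then $\Delta\ne0$.*

**Proof.** The hypothesis says that all roots of $S$ lie in $[t_1,0)$. Apply Lemma 4 to $f=1/(tS)$, and put

$$Q(t)=tS(t)q(t),\qquad k=\deg S.$$

The integral of $(f-q)/\sqrt R$ over each $I_j$ is zero, so $Q$ takes the value $1$ in each $I_j$. Since $Q(0)=0$, the polynomial $Q$ is not constant.

By Rolle's theorem, $Q'$ has at least $g-1$ zeros to the left of $t_1$. The factor $tS$ gives $Q$ at least $k+1$ zeros in $[t_1,0]$, counted with multiplicity, so $Q'$ has at least $k$ zeros there. But $\deg Q'\le g+k-1$. Hence $Q'$ has no positive zero.

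It follows that $Q$, and therefore $q$, has a constant strict sign on $(0,\infty)$. Thus

$$\Delta=\int_0^\infty \frac{q(t)}{\sqrt{R(t)}}\,dt\ne0. \qquad\square$$

Fix the multiplicities. Let $\Omega$ be the set of vectors $\mu=(\mu_1,\dots,\mu_n)$ with distinct positive entries, and put

$$\mathcal E=\{\mu\in\Omega:\Delta(\mu)=0\}.$$

**Lemma 6.** *The set $\mathcal E$ is closed in $\Omega$ and has Lebesgue measure zero.*

This lemma is proved in Appendix C.

**Theorem 2.** *Let $r\ge3$, and let the weights be algebraic.*

*(a) If no repeated weight is smaller than a weight of odd multiplicity, then $\mu\notin\mathcal E$ and $\mathbb E[\log U]+\gamma\notin\mathcal P_0$. In particular, this holds for every CQF whose $d\ge3$ algebraic weights are distinct.*

*(b) For arbitrary multiplicities, $\mathbb E[\log U]+\gamma\notin\mathcal P_0$ whenever $\mu$ lies in the open dense set $\Omega\setminus\mathcal E$.*

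*(c) Suppose that $\mu\notin\mathcal E$, that $r\ge5$, and that $R$ has rational coefficients and Galois group the symmetric or alternating group on $r$ letters. Then $\mathbb E[\log U]+\gamma\in\mathcal P_g\setminus\mathcal P_{g-1}$.*

**Proof.** By (1), $\mathbb E[\log U]+\gamma=J+\log2$. Parts (a) and (b) follow from Lemmas 3, 5 and 6.

For (c), we use Zarhin's theorem [17]: if a polynomial $R$ of degree at least five over a field of characteristic zero has full symmetric or alternating Galois group, then the Jacobian of $y^2=R(t)$ has geometric endomorphism ring $\mathbb Z$. This Jacobian is therefore simple, and the second case of Lemma 3 applies. □

## 3. KL-Divergence of Some Generalized Elliptical Distributions

In this section, $\lambda_1,\dots,\lambda_d$ are the eigenvalues of $\mathbf\Sigma_2^{-1}\mathbf\Sigma_1$, where $\mathbf\Sigma_1$ and $\mathbf\Sigma_2$ are positive definite scatter matrices. We call them the relative eigenvalues. With $\Psi$ denoting the digamma function, put

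$$h_d=\Psi(d/2)+\gamma\in\mathbb Q+\mathbb Q\log2 .$$

### 3.1. KL-Divergence between ACG Distributions

By (1) and Theorem 4 of [1], the divergence of $\mathcal{ACG}(\mathbf\Sigma_1)$ from $\mathcal{ACG}(\mathbf\Sigma_2)$ is

$$\mathrm{KL}=-\frac12\sum_{i=1}^d\log\lambda_i+\frac d2\,(J-h_d). \tag{10}$$

**Corollary 1.** *For fixed multiplicities, the divergence (10) is an elementary function of the distinct relative eigenvalues if and only if $r\le2$.*

*Suppose that both scatter matrices have algebraic entries. If $d\ge3$ and the relative eigenvalues are distinct, then $\mathrm{KL}\notin\mathcal P_0$, so both $\mathrm{KL}$ and $e^{\mathrm{KL}}$ are transcendental. If $d=3$ or $d=4$, then $\mathrm{KL}\in\mathcal P_0$ if and only if a relative eigenvalue is repeated.*

**Proof.** The terms of (10) other than $J$ are elementary, and they lie in $\mathcal P_0$ for algebraic matrices. Apply Proposition 1 and Theorems 1 and 2. For the last statement, note that a repeated eigenvalue in dimension three or four forces $r\le2$. □

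Taking $\mathbf\Sigma_2=\mathbf I$ gives the same conclusions for the entropy of an ACG distribution relative to the uniform probability measure.

The eigenvalues of the second-moment matrix of an ACG distribution, which is the spatial sign covariance matrix of [18], are $\mathbb E[\lambda_iN_i^2/U]=\lambda_i\,\partial J/\partial\lambda_i$. For distinct weights and $d\ge3$, Theorem 1 shows that the $i$-th one has order $2\lfloor(d-1)/2\rfloor$ as a function of $\lambda_i$.

### 3.2. KL-Divergence between ZEG, Cauchy and Student Distributions

Theorem 3 of [1] expresses the divergence of $\mathcal{ZEG}(\mathbf\Sigma_1,a_p,b_p)$ from $\mathcal{ZEG}(\mathbf\Sigma_2,a_q,b_q)$ as $(d/2-a_q)J$ plus an elementary function of the relative eigenvalues. For fixed radial parameters and multiplicities, it is therefore elementary exactly when $r\le2$ or $a_q=d/2$. The latter condition says that the second distribution is Gaussian. If $a_p=a_q\ne d/2$ and all parameters are algebraic, the remaining terms lie in $\mathcal P_0$, and the arithmetic statements of Corollary 1 hold as well.

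A Cauchy distribution on $\mathbb R^p$ with location $\mathbf v$ and scatter $\mathbf A$ is the law of $(X_1,\dots,X_p)/X_{p+1}$, where $\mathbf X$ is ACG with scatter

$$\begin{pmatrix}\mathbf A+\mathbf v\mathbf v^\top&\mathbf v\\ \mathbf v^\top&1\end{pmatrix}.$$

This map forgets only the sign of $\mathbf X$, and ACG densities are even, so it preserves the divergence. Corollary 1 applies to these augmented matrices with $d=p+1$. In particular, the formula of [5] has no elementary extension to general Cauchy distributions in any dimension $p\ge2$.

Finally, consider centered Student distributions on $\mathbb R^p$ with fixed degrees of freedom $\nu_1$ and $\nu_2$, where $\nu_1$ is an integer. Write the first distribution as a normal vector divided by an independent $\sqrt{\chi^2_{\nu_1}/\nu_1}$. Up to a constant, its divergence from the second is

$$-\frac12\sum_{i=1}^p\log\lambda_i+\frac{\nu_2+p}2\,\mathbb E\left[\log\left(\chi^2_{\nu_1}+\frac{\nu_1}{\nu_2}\sum_{i=1}^p\lambda_iN_i^2\right)\right].$$

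For generic eigenvalues, this CQF has $r=p$ when $\nu_1$ is even and $r=p+1$ when $\nu_1$ is odd. The divergence is thus an elementary function of $\lambda_1,\dots,\lambda_p$ exactly when $p=1$, or when $p=2$ and $\nu_1$ is even.

## 4. Exceptional Weights

When the Jacobian is simple, the exceptions to Theorem 2(b) have a direct description. This covers $r=3$ and $r=4$, where $g=1$.

**Proposition 2.** *Let $r\ge3$, let the weights be algebraic, and suppose that the Jacobian of $C$ is simple. Then $J\in\mathcal P_0$ if and only if the integrand in (1) has an elementary primitive.*

**Proof.** Suppose that $J\in\mathcal P_0$. Since $\int_\sigma dt/y>0$, the vector $\bar u$ in (8) is nonzero, and so $B=A$. Then $\mathcal G/N$ is the product of a torus and a vector group, and $\xi$ descends to it. Hence

$$\xi=df_0+\sum_k c_k\frac{df_k}{f_k},\qquad f_k\in\overline{\mathbb Q}(C),\quad c_k\in\overline{\mathbb Q}. \tag{11}$$

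Conversely, by Liouville's theorem in the form given in [19], an elementary primitive implies a representation (11). We may take the $c_k$ linearly independent over $\mathbb Q$. Then $f_0$ has no pole on $\sigma$, and the other $f_k$ have neither zeros nor poles there. Integration gives (2). □

Together with Proposition 1 and Theorem 2(a), this characterizes the algebraic weights with $J\in\mathcal P_0$ in every dimension up to six. No exception with $r\ge3$ exists for $d\le4$. The next result gives one for $d=5$.

**Proposition 3.** *For the weights $2,\ 2\sqrt2,\ 2+\sqrt2,\ 2+\sqrt2,\ 2+2\sqrt2$, which have $r=3$,*

$$\mathbb E[\log U]=\frac54\log2-\gamma+\frac{(3+2\sqrt2)\pi}8 .$$

**Proof.** Put $c=1+\sqrt2$ and substitute $v=c+1/t$ in (1). With $w=\sqrt{(v^2-c^2)(v^2-c^{-2})}$, we obtain

$$J=\lim_{X\to\infty}\left(\log X-\int_c^X\frac{(v-c)^2}{v+1}\,\frac{dv}w\right).$$

Since $c^2=1+2c$,

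$$\frac{(v-c)^2}{v+1}=v-c^2\,\frac{v-1}{v+1}.$$

A primitive of $v/w$ is $\log\big(\sqrt{v^2-c^2}+\sqrt{v^2-c^{-2}}\big)$. Its increment from $c$ to $X$ is $\log X-\frac14\log2+o(1)$. For the second term, the substitution $z=v+1/v$ gives

$$\int_c^\infty\frac{v-1}{v+1}\,\frac{dv}w=\int_{2\sqrt2}^\infty\frac{dz}{(z+2)\sqrt{z^2-8}}=\frac\pi8 .$$

Thus $J=\frac14\log2+c^2\pi/8$, and (1) completes the proof. □

## 5. Conclusions

Whether the expected logarithm of a CQF is an elementary function of its distinct weights depends only on the parities of their multiplicities. When it is not elementary, the genus of the associated curve determines the exact order of the differential equations needed. This confirms the absence of a closed form suspected in [1].

For three or more weights, all distinct, the obstruction holds at every algebraic point. With repeated weights and $r\ge3$, exceptions exist but lie in a closed null set.

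The arithmetic results concern expressions that are linear in logarithms or in integrals of lower genus. They do not exclude nested or nonlinear expressions for an individual value, which would require results on algebraic independence. An explicit description of the exceptional weights for nonsimple Jacobians also remains open.

## Appendix A. Proof of Lemma 1

Let $R_1$ and $S_1$ be $R$ and $S$ with the factors involving $\mu_1$ removed. The integrand of $F$ is the differential

$$\theta=\frac{dt}{(t-b)^{(m_1+1)/2}S_1(t)\,y}\qquad\text{on}\qquad C_b:\ y^2=(t-b)R_1(t). \tag{A1}$$

Let $K$ be the finite extension of $\mathbb C(b)$ generated by $\sqrt{p-b}$ for $p\in\{0,-1/\mu_2,\dots,-1/\mu_n\}$. Let $\mathcal V$ be the $K$-space of differentials $f(t)\,dt/y$, with $f\in K(t)$, whose poles lie over $b,-1/\mu_2,\dots,-1/\mu_n$.

The space $\mathcal V$ contains $\theta$ and is stable under $\partial_b$ at fixed $t$. This derivation commutes with integration from $0$ to $\infty$ and with residues at unramified points. Residues at branch points vanish, because the differentials are odd in $y$.

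Let $\mathcal V_0\subset\mathcal V$ consist of the differentials without residues. Modulo exact differentials it embeds in the first de Rham cohomology of $C_b$, so its dimension is at most $2g$. The integral of an exact element of $\mathcal V$ is a difference of endpoint values, which lies in $K$. Hence the integrals of representatives of a basis of this quotient form a vector $Y$ with

$$Y'=MY+a,$$

where $M$ and $a$ have entries in $K$ and the size is at most $2g$. By variation of constants, $Y$ lies in a chain (3) with $k=2g$.

For each $p=-1/\mu_j$ with $m_j$ even, put

$$\kappa_p=\frac{y(p)\,dt}{(t-p)\,y}.$$

Its residues are $\pm1$, so $\partial_b\kappa_p\in\mathcal V_0$. Its integral is therefore obtained by adjoining one further primitive. Since $\mathcal V=\mathcal V_0+\sum_pK\kappa_p$, the function $F$ has order at most $2g$.

The integrals of elements of $\mathcal V$ form a finite-dimensional space over $K$, and hence over $\mathbb C(b)$. This space contains all derivatives of $F$, which gives the differential equation. □

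## Appendix B. Proof of Lemma 2

We keep the notation (A1) and let $b$ vary in $\mathbb C\setminus\{0,-1/\mu_2,\dots,-1/\mu_n\}$. Let $D$ be the set of points of $C_b$ over those $-1/\mu_j$ with $m_j$ even. Outside $D$, all residues of $\theta$ vanish. Thus

$$I(v)=\int_v\theta$$

is well defined on homology classes of chains in $C_b\setminus D$ with boundary over $t=0$, the chains being moved off the remaining poles. The map $I$ carries monodromy of chains to analytic continuation. Let $W$ be the span of the continuations of $F$.

Take a base point $b>0$. We can continue $F$ to it through either half-plane. The two paths of integration pass on opposite sides of $b$, and the branches of the integrand agree for $t>b$. The difference of these continuations is therefore $\pm I(\delta_0)$, where $\delta_0$ is the preimage of $[0,b]$, viewed as a path joining the two points over $0$. Hence $I(\delta_0)\in W$.

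Choose $2g$ of the $r-1$ roots of $R_1$, say $e_1,\dots,e_{2g}$. Join $b$ to them by arcs in the upper half-plane that meet only at $b$ and leave it in distinct nonreal directions. Their preimages are closed curves $\delta_1,\dots,\delta_{2g}$. Any two of $\delta_0,\dots,\delta_{2g}$ cross exactly once, so

$$\langle\delta_i,\delta_j\rangle=\pm1\qquad(i\ne j).$$

The intersection matrix of $\delta_1,\dots,\delta_{2g}$ is invertible modulo $2$. These curves therefore form a basis of $H_1(C_b,\mathbb C)$.

Move $b$ along the $j$-th arc, once around $e_j$, and back. This acts as the square of the Dehn twist along $\delta_j$, and the Picard–Lefschetz formula gives

$$v\longmapsto v\pm2\langle v,\delta_j\rangle\delta_j. \tag{B1}$$

Taking $v=\delta_0$ shows that $I(\delta_j)\in W$ for every $j$.

We claim that $I(\delta_j)\ne0$ for $j\ge1$. Write $e=e_j$ and $\varphi(t)=(t-e)^\beta\chi(t)$, where $\chi(t)=\sum_k\chi_k(t-e)^k$ is holomorphic and nonzero at $e$. The number $\ell=-\alpha-\beta$ is a positive integer. For $b$ near $e$, integration over a small circle around both points gives

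$$I(\delta_j)=\pm2\pi i\sum_{k\ge0}\binom\alpha k\chi_{\ell+k-1}(e-b)^k .$$

None of the binomial coefficients is zero. If the series vanished identically, $\chi$ would be a polynomial. But $\chi$ is a nonempty product of negative powers of linear factors, since $r\ge3$. This proves the claim.

Let $H\subset H_1(C_b\setminus D,\mathbb C)$ be the monodromy-invariant subspace generated by $\delta_1,\dots,\delta_{2g}$. Then $I(H)\subset W$, and $H$ maps onto $H_1(C_b,\mathbb C)$. If $v\in H$ and $I(v)=0$, then (B1) and the claim give $\langle v,\delta_j\rangle=0$ for all $j\ge1$. So $v$ maps to zero. It follows that $H_1(C_b,\mathbb C)$ is a quotient of the subrepresentation $I(H)$ of $W$.

Finally, the monodromy on this quotient preserves the intersection form. By (B1), the Lie algebra of its Zariski closure contains the operators $T_j=\langle\,\cdot\,,\delta_j\rangle\delta_j$. For $i\ne j$ it also contains

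$$[T_i,T_j]=\langle\delta_j,\delta_i\rangle\big(\langle\,\cdot\,,\delta_j\rangle\delta_i+\langle\,\cdot\,,\delta_i\rangle\delta_j\big).$$

Together these operators span $\mathfrak{sp}_{2g}$. □

## Appendix C. Proof of Lemma 6

Each of the two normalizations in (6) solves a nonsingular real linear system. For $\zeta=\omega$, the coefficients of these systems are formed from residues and from periods over locally constant cycles, which vary continuously on $\Omega$. Hence $\Delta$ is continuous and $\mathcal E$ is closed.

Fix $\mu\in\Omega$. For $\tau>-1/\max_j\mu_j$, define new weights by

$$\frac1{\mu_j(\tau)}=\frac1{\mu_j}+\tau. \tag{C1}$$

Translating $t$ and rescaling $y$ identifies their curve with the fixed curve $C$. The path then runs from $\tau$ to $\infty$, and the differential becomes

$$\omega_\tau=\frac{S(\tau)\sqrt{R(\tau)}\,dt}{(t-\tau)S(t)\,y}=\sqrt{R(\tau)}\left(\frac{dt}{(t-\tau)y}+\frac{S(\tau)-S(t)}{t-\tau}\,\frac{dt}{S(t)y}\right).$$

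The last term in parentheses is a polynomial in the real variable $\tau$ whose coefficients are differentials. By Lemma 4 and the $\mathbb R$-linearity of $\operatorname{hol}$,

$$\Delta(\mu(\tau))=\sqrt{R(\tau)}\,\sum_{j=1}^g\big(c_j(\tau)+p_j(\tau)\big)\,a_j(\tau), \tag{C2}$$

where the $p_j$ are polynomials and

$$c_j(\tau)=\int_{I_j}\frac{dt}{(t-\tau)\sqrt{R(t)}},\qquad a_j(\tau)=\int_\tau^\infty\frac{q_j(t)}{\sqrt{R(t)}}\,dt .$$

Thus (C2) is analytic in $\tau$.

Suppose that it vanishes identically. Continue the sum into the upper half-plane, and then along a small loop around $\overline{I_1}$ that avoids all the $\overline{I_j}$. The functions $c_j$ and $p_j$ return to their initial values. By (9), so do $a_2,\dots,a_g$, while $a_1$ changes by $\pm2$. Subtracting the two identities gives $c_1+p_1=0$. This is impossible, because $c_1$ is nonzero and tends to zero at infinity.

Hence $\mathcal E$ meets each curve (C1) in a discrete set. In the coordinates $1/\mu_j$, these curves are parallel half-lines covering $\Omega$. Fubini's theorem shows that $\mathcal E$ has measure zero. □

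## References

1. Habib Zadeh, P.; Hosseini, R. Expected logarithm of central quadratic form and its use in KL-divergence of some distributions. *Entropy* **2016**, *18*, 278.
2. Carlson, B.C. Dirichlet averages of $x^t\log x$. *SIAM J. Math. Anal.* **1987**, *18*, 550–565.
3. Kargin, V. On the largest Lyapunov exponent for products of Gaussian matrices. *J. Stat. Phys.* **2014**, *157*, 70–83.
4. Mannion, D. Products of 2×2 random matrices. *Ann. Appl. Probab.* **1993**, *3*, 1189–1218.
5. Chyzak, F.; Nielsen, F. A closed-form formula for the Kullback–Leibler divergence between Cauchy distributions. **2019**, arXiv:1905.10965.
6. Bouhlel, N.; Rousseau, D. A generic formula and some special cases for the Kullback–Leibler divergence between central multivariate Cauchy distributions. *Entropy* **2022**, *24*, 838.
7. Singer, M.F. Solving homogeneous linear differential equations in terms of second order linear differential equations. *Am. J. Math.* **1985**, *107*, 663–696.
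8. Katz, N.M.; Sarnak, P. *Random Matrices, Frobenius Eigenvalues, and Monodromy*; American Mathematical Society: Providence, RI, USA, 1999; Section 10.1.
9. Wüstholz, G. Algebraische Punkte auf analytischen Untergruppen algebraischer Gruppen. *Ann. Math.* **1989**, *129*, 501–517.
10. Huber, A.; Wüstholz, G. *Transcendence and Linear Relations of 1-Periods*; Cambridge University Press: Cambridge, UK, 2022.
11. Masser, D. Elliptic integrals and transcendence. *Acta Arith.*, online first.
12. Widom, H. Extremal polynomials associated with a system of curves in the complex plane. *Adv. Math.* **1969**, *3*, 127–232.
13. Scholl, A.J. Fourier coefficients of Eisenstein series on non-congruence subgroups. *Math. Proc. Camb. Philos. Soc.* **1986**, *99*, 11–17.
14. Van der Put, M.; Singer, M.F. *Galois Theory of Linear Differential Equations*; Springer: Berlin/Heidelberg, Germany, 2003.
15. Khovanskii, A. *Topological Galois Theory*; Springer: Berlin/Heidelberg, Germany, 2014.
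16. Serre, J.-P. *Algebraic Groups and Class Fields*; Springer: New York, NY, USA, 1988.
17. Zarhin, Yu.G. Hyperelliptic Jacobians without complex multiplication. *Math. Res. Lett.* **2000**, *7*, 123–132.
18. Dürre, A.; Tyler, D.E.; Vogel, D. On the eigenvalues of the spatial sign covariance matrix in more than two dimensions. *Stat. Probab. Lett.* **2016**, *111*, 80–85.
19. Risch, R.H. The problem of integration in finite terms. *Trans. Am. Math. Soc.* **1969**, *139*, 167–189.
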